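\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\bfseries\sffamily A One-Inequality Analysis of Perturbed Gradient Descent
for Nonconvex Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilevel problems with a nonconvex lower level can be approached by minimizing the upper-level
objective $f$ subject to $h=0$, where $h$ is the squared norm of the lower-level gradient.
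Abolfazli, Sharifi, Fazlyab and Yazdandoost Hamedani analyzed a method for this problem that
projects $-\nabla f$ onto a half-space of descent directions for $h$. Their main theorem bounds
two residuals and leads to an iteration complexity of $\mathcal O(1/\epsilon^{1.5})$ under a
regularity condition. The existing proofs of such bounds estimate $f$ and $h$ separately and then
resolve the dependence of each residual on the other. We give a shorter proof, in which the
descent lemma is applied once, to $f+\mu h$, and the multiplier of the subproblem never appears.
The two bounds, with their original constants and step sizes, are one inequality read at two
values of $\mu$. The same inequality gives a complexity of $\mathcal O(1/\epsilon^{2})$ without
the regularity condition, where the original paper needs a second variant of the method and
obtains $\mathcal O(1/\epsilon^{3})$.
\end{abstract}

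\section{Introduction}
In a bilevel problem, the feasible points of one minimization are the solutions of another. Given
an upper-level objective $f$ and a lower-level objective $g$ on $\R^n\times\R^m$, the optimistic
formulation is
\begin{equation}\tag{BLO}\label{eq:blo}
 \min_{x,y}\ f(x,y)\qquad\text{s.t.}\qquad y\in\argmin_{y'\in\R^m}g(x,y').
\end{equation}
When $g(x,\cdot)$ is nonconvex, even feasibility is hard to certify, and one settles for a
first-order notion of solution. This paper concerns the convergence theorem of Abolfazli, Sharifi,
Fazlyab and Yazdandoost Hamedani \cite[Theorem 4.1]{ASFY} for a single-loop method in this setting.

\subsection{Existing Approaches}
\textbf{Hyper-gradients and value functions:} If $g(x,\cdot)$ is strongly convex, one can
differentiate the lower-level solution with respect to $x$ \cite{GW}. Under a
Polyak--\L{}ojasiewicz condition, one can instead constrain the gap $g(x,y)-\min_{y'}g(x,y')$
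\cite{BOME}.

\medskip\noindent
\textbf{Lower-level stationarity:} The approach of \cite{SAYF,ASFY} asks only that $y$ be
stationary for $g(x,\cdot)$. With $z=(x,y)$, the problem becomes
\begin{equation}\label{eq:problem}
 \min_z\ f(z)\qquad\text{s.t.}\qquad h(z):=\|\nabla_y g(z)\|^2=0.
\end{equation}
Each step follows the direction nearest to $-\nabla f$ among those that decrease $h$ at a
prescribed rate. This is an instance of the dynamic barrier method of Gong, Liu and Liu \cite{GLL}.

\subsection{Related Works}
Two residuals must be controlled: the length of the direction $\Delta_k$, and $\|\nabla h(z_k)\|$.
The multiplier of the projection can blow up as $\nabla h$ vanishes, so the usual argument, which
takes a penalty weight larger than every multiplier, is unavailable. The descent estimate for $f$
bounds the first residual in terms of the second, and the estimate for $h$ bounds the second in
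terms of the first. Table~\ref{tab:compare} shows how the discrete-time analyses known to us
resolve this.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Analysis}&\textbf{Setting}&\textbf{Bound on the direction}&\textbf{Bound on $\nabla h$}\\
\midrule
Abolfazli et al.\ \cite{ASFY}&deterministic&three descent estimates, combined&back-substitution\\
Cao et al.\ \cite{CJYM}&deterministic&multiplier bound, implicit inequality&back-substitution\\
Ahmadi et al.\ \cite{ACMY}&stochastic&Lyapunov function $f+ch$&separate descent argument\\
Cortild et al.\ \cite{CSPC}&stochastic&multiplier bound, implicit inequality&back-substitution\\
\textbf{This paper}&deterministic&\eqref{eq:master} at $\theta=1/2$&\eqref{eq:master} at $\theta=1$\\
\bottomrule
\end{tabular}
\caption{Structure of the analyses of dynamic barrier steps. In \cite{CJYM,ACMY,CSPC}, the
lower-level objective of a simple bilevel problem plays the role of $h$. The stochastic analyses
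use regularized multipliers and must also handle noise.}
\label{tab:compare}
\end{table}

The proof in \cite[Appendix C.1]{ASFY} is the closest to ours. It applies the descent lemma once
to $f$ and twice to $h$. Complementary slackness and Young's inequality turn two of these estimates
into one for $f+\alpha h$, and adding the third bounds the direction. That bound is then
substituted into the third estimate, which is summed again. Cao et al.\ \cite{CJYM} treat the same
iteration through four lemmas, which set up and solve an inequality of the form
$S\le A+B\sqrt S$. Cortild et al.\ \cite{CSPC} adapt that argument to stochastic gradients. For
their penalty-regularized method, Ahmadi et al.\ \cite{ACMY} bound the direction with a penalty
function and the lower-level gradient by a second argument.

Measuring progress by a penalty function that the algorithm never evaluates is classical
\cite[Chapters 15 and 18]{NW}. It is used for the continuous-time dynamic barrier flow in
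\cite{GLL} and for landing methods in \cite{AVGA}. We also use the standard observation that a
bound on a heavily weighted penalty function forces near feasibility
\cite[Chapter 17]{NW}; see \cite{GG} for recent complexity results on penalty methods.

\subsection{Contribution}
We prove \cite[Theorem 4.1]{ASFY} with unchanged constants and step-size range. The elementary
ingredients are those of \cite{ASFY}, and the inequality summed there for the first bound is our
case $\theta=1/2$. The simplification is to combine $f$ and $h$ \emph{before} using smoothness and
to leave the weight free. One property of the projection then covers every sufficiently large
weight, and a single descent estimate gives both conclusions. There is no multiplier to bound or
cancel, no implicit inequality, and no substitution of one bound into the other. The whole proof
is Lemma~\ref{lem:angle} together with Appendix~\ref{app:main}.

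The terminal value of the penalty function also bounds $h$ itself. This improves the complexity
without regularity from $\mathcal O(1/\epsilon^3)$ \cite[Corollary 4.5]{ASFY} to
$\mathcal O(1/\epsilon^2)$, and makes the second variant of the method unnecessary for that purpose.

\section{Preliminaries}
\subsection{Assumptions and Definitions}
\begin{assumption}[Upper level]\label{ass:f}
The function $f$ is differentiable, $\nabla f$ is $L_f$-Lipschitz with $L_f>0$,
$\|\nabla f\|\le C_f$ everywhere, and $\bar f:=\inf f>-\infty$.
\end{assumption}

\begin{assumption}[Lower level]\label{ass:h}
The function $h=\|\nabla_y g\|^2$ is differentiable, and $\nabla h$ is $L_h$-Lipschitz with $L_h>0$.
\end{assumption}

\begin{remark}\label{rem:constants}
These are the meanings that $L_f$ and $L_h$ have in the proof of \cite[Theorem 4.1]{ASFY}, where
they are the constants in the descent lemma. However, Lemma C.1 of that paper uses the symbol $L_h$
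for a Lipschitz constant of $h$, not of $\nabla h$. With that constant the theorem is false, so
the reading above is a necessary correction; see Appendix~\ref{app:discussion}.
\end{remark}

\begin{definition}[{\cite[Definition 2.1]{ASFY}}]
A pair $(z,\lambda)$ is an $\epsilon$-KKT point of \eqref{eq:problem} if $h(z)\le\epsilon$ and
$\|\nabla f(z)+\lambda\nabla h(z)\|^2\le\epsilon$.
\end{definition}

\subsection{Two Standard Facts}
The \emph{descent lemma} states that a function $V$ with $L$-Lipschitz gradient satisfies
\begin{equation}\label{eq:descent}
 V(z+d)\le V(z)+\nabla V(z)^\top d+\tfrac L2\|d\|^2\qquad\text{for all }z,d.
\end{equation}
The \emph{projection inequality} states that the point $p$ of a closed convex set $H$ nearest to a
point $u$ satisfies
\begin{equation}\label{eq:projection}
 (p-u)^\top(p-d)\le0\qquad\text{for all }d\in H.
\end{equation}

\section{The Method}
A subscript $k$ denotes evaluation at $z_k=(x_k,y_k)$. Given $\alpha>0$ and a barrier function
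$\rho\ge0$ that vanishes wherever $\nabla h$ does, the direction of \cite{ASFY} is
\begin{equation}\label{eq:qp}
 \Delta_k=(\Delta_k^x,\Delta_k^y)=\argmin_d\ \tfrac12\|d+\nabla f_k\|^2
 \qquad\text{s.t.}\qquad\nabla h_k^\top d+\alpha\rho_k\le0.
\end{equation}
In closed form, $\Delta_k=-\nabla f_k-\lambda_k\nabla h_k$, where
$\lambda_k=\max\{0,\alpha\rho_k-\nabla f_k^\top\nabla h_k\}/\|\nabla h_k\|^2$, with $\lambda_k=0$
if $\nabla h_k=0$. Thus $\|\Delta_k\|^2$ is the stationarity residual of $(z_k,\lambda_k)$. We need
the closed form only for this interpretation.

\begin{algorithm}[ht]
\caption{Perturbed gradient descent \cite{ASFY}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha,\gamma,C_0>0$, a barrier $\rho$, and $z_0$ with $h_0\le\alpha^2C_0$
\FOR{$k=0,1,\dots$}
\STATE $z_{k+1}\gets z_k+\gamma\Delta_k$, with $\Delta_k$ given by \eqref{eq:qp}
\ENDFOR
\end{algorithmic}
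\end{algorithm}

\noindent\textbf{Choice of the penalty weight:} For $\rho=\|\nabla h\|^2$, the plain gradient step
$-\alpha\nabla h_k$ is feasible in \eqref{eq:qp}. Comparing $\Delta_k$ with it bounds the slope of
$f+\mu h$ along $\Delta_k$ for every $\mu\ge\alpha$, however large $\lambda_k$ is. Raising $\mu$
gains a multiple of $\|\nabla h_k\|^2$ in this slope and costs a multiple of $\|\Delta_k\|^2$ in
curvature. The weight therefore decides which of the two residuals the descent estimate controls.

\section{Convergence Analysis}
We first state the main theorem of \cite{ASFY} and then its consequences for complexity.

\begin{theorem}[{\cite[Theorem 4.1]{ASFY}}]\label{thm:main}
Under Assumptions~\ref{ass:f} and~\ref{ass:h}, run Algorithm~\ref{alg} with $\rho=\|\nabla h\|^2$
and $0<\gamma\le\min\{\alpha,\frac1{L_f+\alpha L_h}\}$. For every $K\ge1$,
\begin{align}
 \frac1K\sum_{k=0}^{K-1}\|\Delta_k\|^2
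 &\le\frac{4(f_0+\alpha^3C_0-\bar f)}{\gamma K}+\frac{2\alpha C_0}{\gamma L_hK}
   +2\alpha^2L_hC_f^2,\label{eq:first}\\
 \frac1K\sum_{k=0}^{K-1}\|\nabla h_k\|^2
 &\le\frac{2L_h(f_0+\alpha^3C_0-\bar f)}{\gamma K}+\frac{2\alpha C_0}{\gamma K}
   +\alpha^2L_h^2C_f^2.\label{eq:second}
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Below, $\mathcal O(\cdot)$ hides $L_f$, $L_h$, $C_f$, $C_0$, the regularity constant $c$ where it
appears, and an upper bound on $f_0-\bar f$. As in \cite{ASFY}, the cost of finding $z_0$ is not
counted.

\begin{corollary}\label{cor:rates}
Under Assumptions~\ref{ass:f} and~\ref{ass:h}, let $\rho=\|\nabla h\|^2$, $K\ge1$,
$0<\alpha\le K^{-1/3}$ and $\gamma=\min\{\alpha,\frac1{L_f+\alpha L_h}\}$. The initialization may
be relaxed to $h_0\le\alpha C_0$. With $R=f_0-\bar f+C_0(1+1/L_h)+L_hC_f^2/2$,
\begin{equation}\label{eq:three}
 \frac1K\sum_{k=0}^{K-1}\|\Delta_k\|^2\le\frac{4R}{\gamma K},\qquad
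 \frac1K\sum_{k=0}^{K-1}\|\nabla h_k\|^2\le\frac{2L_hR}{\gamma K},\qquad
 \max_{0\le k\le K}h_k\le\alpha L_hR.
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] For $\alpha=K^{-1/3}$, a horizon $K=\mathcal O(1/\epsilon^{1.5})$ gives an index $t<K$
with $\max\{\|\Delta_t\|^2,\|\nabla h_t\|^2\}\le\epsilon$. If the regularity condition
$\|\nabla_y g\|\le c\|\nabla h\|$ holds, a horizon of the same order gives an $\epsilon$-KKT point.
\item[(ii)] For $\alpha=K^{-1/2}$, a horizon $K=\mathcal O(1/\epsilon^2)$ gives an $\epsilon$-KKT
point without any regularity condition.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\begin{remark}
Part (i) recovers \cite[Corollaries 4.2 and 4.3]{ASFY}. Part (ii) improves
\cite[Corollary 4.5]{ASFY}, and both results require initial infeasibility
$h_0=\mathcal O(\epsilon)$. The $\mathcal O(1/\epsilon^2)$ bound of \cite{CJYM} is a different
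statement: it allows any starting point, but controls $\|\nabla h\|^2$ and not $h$.
\end{remark}

\begin{remark}\label{rem:unbounded}
Corollary~\ref{cor:rates} remains true without the bound $\|\nabla f\|\le C_f$ if $R$ is replaced
by $e^{L_fL_h}\bigl(f_0-\bar f+C_0(1+1/L_h)\bigr)$; see Appendix~\ref{app:cor}.
\end{remark}

For completeness we also prove the theorem on the second barrier of \cite{ASFY}. Here the argument
is essentially the original one, with \eqref{eq:projection} in place of the multiplier.

\begin{theorem}[{\cite[Theorem 4.4]{ASFY}}]\label{thm:other}
Under Assumptions~\ref{ass:f} and~\ref{ass:h}, run Algorithm~\ref{alg} with
$\rho=\|\nabla h\|\sqrt{h_0}$ and $0<\gamma\le1/L_f$. Put $B=2C_f+\alpha^2\sqrt{C_0}$. For every
$K\ge1$,
\[
 \frac1K\sum_{k=0}^{K-1}\|\Delta_k\|^2\le\frac{2(f_0-\bar f)}{\gamma K}+\alpha^2(B^2+C_0),\qquad
 \frac1K\sum_{k=0}^{K-1}h_k\le\alpha^2C_0+\frac{\gamma^2L_hB^2(K-1)}4.
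\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:other}.\end{proof}

\section{Conclusion}
The perturbed gradient step is an approximate descent step for a whole family of penalty functions.
One descent estimate for this family proves both bounds in the main theorem of \cite{ASFY}. It also
bounds the infeasibility of every iterate, which gives the $\mathcal O(1/\epsilon^2)$ complexity
without a regularity condition.

\appendix
\section{Discussion on the Constants}\label{app:discussion}
Nothing in this appendix is used in the proofs. It explains Remark~\ref{rem:constants}.

\medskip\noindent\textbf{The constant $L_h$:} In \cite{ASFY}, $\nabla_y g$ is bounded by $C_g$ and
has Lipschitz constants $L^g_{yy}$ in $y$ and $L^g_{yx}$ in $x$. Lemma C.1 there shows that $h$ is
Lipschitz with constant $\widetilde L=2C_g(L^g_{yy}+L^g_{yx})$. Theorem~\ref{thm:main} fails if
$L_h$ is replaced by $\widetilde L$. To see this, take $n=m=1$ and
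\[
 f\equiv0,\qquad g(x,y)=-\frac{\cos(2\pi y)}{2\pi},\qquad
 \alpha=\gamma=(8\pi)^{-1/2},\qquad y_0=\tfrac18.
\]
The values $L_f=C_f=C_g=1$, $L^g_{yy}=2\pi$, $L^g_{yx}=0$ and $C_0=4\pi$ are admissible. They give
$\widetilde L=4\pi$ and $\gamma(L_f+\alpha\widetilde L)=(8\pi)^{-1/2}+\frac12<1$. Since
$h=\sin^2(2\pi y)$ and $\Delta_k=-\alpha\nabla h_k$, the iteration is
$y_{k+1}=y_k-\frac14\sin(4\pi y_k)$, which alternates between $\frac18$ and $-\frac18$. The left
side of \eqref{eq:second} equals $4\pi^2$ for every $K$, whereas the right side tends to
$\alpha^2\widetilde L^2C_f^2=2\pi$.

A sufficient condition for Assumption~\ref{ass:h} is that $\|\nabla_y g\|\le C_g$ and that the
Jacobian $J$ of $\nabla_y g$ is $N$-Lipschitz with $\|J\|\le M$. Then
$\nabla h=2J^\top\nabla_y g$ is $2(M^2+C_gN)$-Lipschitz.

\medskip\noindent\textbf{The constant $L_f$:} If $\nabla_x f$ and $\nabla_y f$ have Lipschitz
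constants $L^f_x$ and $L^f_y$, one may take $L_f=((L^f_x)^2+(L^f_y)^2)^{1/2}$. The maximum of the
two constants, which is used in \cite{ASFY}, need not be a Lipschitz constant of $\nabla f$.

\section{Proofs}
\begin{lemma}\label{lem:angle}
Let $\rho=\|\nabla h\|^2$. For every $\mu\ge\alpha$,
\[
 (\nabla f_k+\mu\nabla h_k)^\top\Delta_k
 \le-\|\Delta_k\|^2-\alpha(\mu-\alpha)\|\nabla h_k\|^2-\alpha\nabla f_k^\top\nabla h_k.
\]
\end{lemma}
\begin{proof}
Both $\Delta_k$ and $-\alpha\nabla h_k$ are feasible in \eqref{eq:qp}. Feasibility of the first,
and \eqref{eq:projection} applied with the second, give
\[
 \nabla h_k^\top(\Delta_k+\alpha\nabla h_k)\le0,\qquad
 (\Delta_k+\nabla f_k)^\top(\Delta_k+\alpha\nabla h_k)\le0.
\]
Add $\mu-\alpha$ times the first inequality to the second and expand.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
For $\theta\in[\frac12,1]$, let
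\[
 V=f-\bar f+\mu h\ge0,\qquad \mu=\alpha+\frac{\theta}{\alpha L_h}.
\]
The gradient of $V$ is Lipschitz with constant $L_f+\alpha L_h+\theta/\alpha\le(1+\theta)/\gamma$.
The descent lemma, Lemma~\ref{lem:angle} and Young's inequality give, in this order,
\begin{align}
 \frac{V_{k+1}-V_k}{\gamma}
 &\le\nabla V_k^\top\Delta_k+\frac{1+\theta}2\|\Delta_k\|^2\notag\\
 &\le-\frac{1-\theta}2\|\Delta_k\|^2-\frac\theta{L_h}\|\nabla h_k\|^2
     -\alpha\nabla f_k^\top\nabla h_k\notag\\
 &\le-\frac{1-\theta}2\|\Delta_k\|^2-\frac{2\theta-1}{2L_h}\|\nabla h_k\|^2
     +\frac{\alpha^2L_h}2\|\nabla f_k\|^2.\label{eq:step}
\end{align}
Summing over $k<K$ yields
\begin{equation}\label{eq:master}
 V_K+\gamma\sum_{k=0}^{K-1}\left(\frac{1-\theta}2\|\Delta_k\|^2
 +\frac{2\theta-1}{2L_h}\|\nabla h_k\|^2\right)\le V_0+\frac{\gamma K\alpha^2L_hC_f^2}2.
\end{equation}
We have $V_K\ge0$ and $V_0\le f_0+\alpha^3C_0-\bar f+\theta\alpha C_0/L_h$. Taking $\theta=\frac12$
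and multiplying by $4/(\gamma K)$ gives \eqref{eq:first}. Taking $\theta=1$ and multiplying by
$2L_h/(\gamma K)$ gives \eqref{eq:second}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates} and Remark~\ref{rem:unbounded}}\label{app:cor}
\begin{proof}
Inequality \eqref{eq:master} holds for any starting point and any horizon. Since $\alpha\le1$ and
$h_0\le\alpha C_0$, we have $V_0\le f_0-\bar f+C_0(1+1/L_h)$. Also $\gamma K\alpha^2\le K\alpha^3\le1$.
Hence the right side of \eqref{eq:master} is at most $R$ at every horizon up to $K$. The choices
$\theta=\frac12$ and $\theta=1$ give the first two bounds in \eqref{eq:three}. For $\theta=1$ we
also get $h_k/(\alpha L_h)\le V_k\le R$, which is the third.

Because $\gamma\ge\alpha/\max\{1,L_f+L_h\}$, both averages in \eqref{eq:three} are
$\mathcal O(1/(\alpha K))$. Let $t<K$ minimize $\|\Delta_t\|^2+\|\nabla h_t\|^2$. Then
\[
 \|\Delta_t\|^2+\|\nabla h_t\|^2=\mathcal O\bigl(1/(\alpha K)\bigr),\qquad h_t=\mathcal O(\alpha).
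\]
For $\alpha=K^{-1/3}$ the first quantity is $\mathcal O(K^{-2/3})$, and the regularity condition
gives $h_t\le c^2\|\nabla h_t\|^2$. This proves (i). For $\alpha=K^{-1/2}$ both quantities are
$\mathcal O(K^{-1/2})$, which proves (ii).

For Remark~\ref{rem:unbounded} we use a standard device; see, for example, \cite{KR}. Applying
\eqref{eq:descent} to $f$ with $d=-\nabla f_k/L_f$ gives
$\|\nabla f_k\|^2\le2L_f(f_k-\bar f)\le2L_fV_k$. Let $W_k$ be the left side of \eqref{eq:master} at
horizon $k$, so that $W_0=V_0$ and $W_k\ge V_k$. By \eqref{eq:step},
\[
 W_{k+1}\le(1+\gamma\alpha^2L_fL_h)W_k\le(1+L_fL_h/K)W_k.
\]
Thus $W_k\le e^{L_fL_h}V_0$ for all $k\le K$, and the rest of the argument is unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:other}}\label{app:other}
\begin{proof}
Let $q_k=\alpha\sqrt{h_0}\,\nabla h_k/\|\nabla h_k\|$, with $q_k=0$ if $\nabla h_k=0$. Then $-q_k$
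is feasible in \eqref{eq:qp} and $\|q_k\|\le\alpha^2\sqrt{C_0}$. Optimality of $\Delta_k$ gives
$\|\Delta_k+\nabla f_k\|\le\|\nabla f_k-q_k\|\le B-C_f$, so $\|\Delta_k\|\le B$. By
\eqref{eq:projection} with $d=-q_k$,
\[
 \nabla f_k^\top\Delta_k+\|\Delta_k\|^2\le-(\Delta_k+\nabla f_k)^\top q_k
 \le\alpha^2B\sqrt{C_0}\le\tfrac12\alpha^2(B^2+C_0).
\]
The descent lemma, with $\gamma L_f\le1$ and $\nabla h_k^\top\Delta_k\le0$, now gives
\[
 \frac{f_{k+1}-f_k}\gamma\le-\tfrac12\|\Delta_k\|^2+\tfrac12\alpha^2(B^2+C_0),\qquad
 h_{k+1}\le h_k+\tfrac12\gamma^2L_hB^2.
\]
Summing the first inequality proves the first claim. The second inequality gives
$h_k\le\alpha^2C_0+\frac k2\gamma^2L_hB^2$, and averaging over $k<K$ proves the second claim.
\end{proof}

\end{document}
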